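# Nearly Minimax Pattern Search Ranking and Selection for Smooth Mixed Variable Problems in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pattern search ranking and selection method of Sriver, Chrissis and Abramson is modified to sample at two accuracies. The domain is a polytope of fixed dimension $n$ combined with $m$ discrete settings. For continuously differentiable objectives, continuous neighbor sets and normal responses, every limit point is almost surely first-order stationary, with no assumption about ties. If the gradient and neighbor sets are also Lipschitz, and the variances and number of neighbors are bounded, an $\varepsilon$-stationary point is reached with $\varepsilon^{-6}\min\{1,(m\varepsilon^{12})^{2/(n+12)}\}$ responses, up to logarithmic factors. No algorithm does better in the worst case over this class, again up to logarithmic factors.

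**Key words:** pattern search, mixed variable programming, ranking and selection, sample complexity, lower bounds

## 1 Introduction

This paper asks how much simulation is needed to find a locally optimal design when performance is observed only with random error. Some design variables are continuous. Others are categorical, such as a choice of material, and have no natural order. Such problems belong to *mixed variable programming* (MVP) [3], in which local optimality is defined through a user-supplied set of discrete neighbors.

The problem is
$$\min_{x\in\Theta} f(x),\qquad \Theta=\Theta^c\times\Theta^d,$$
where $\Theta^c\subseteq[0,1]^n$ is a polytope, $n\ge1$, and $\Theta^d$ has $m$ elements. We write $x=(x^c,x^d)$. The only access to $f$ is a simulation that returns a random *response* with mean $f(x)$.

Audet and Dennis [3] analyzed pattern search for deterministic MVP problems, and CatMADS [4] is a recent successor. Sriver, Chrissis and Abramson [16] treated random responses by adding ranking and selection (R&S). Their main result, Theorem 4.13, states that the limit of a refining subsequence of their MGPS-RS algorithm almost surely satisfies first-order conditions. It gives no rate. It also assumes that the best candidate is eventually unique, and infers that the indifference zone condition eventually holds. Distinct values need not differ by the current indifference zone parameter, so we avoid this step and use no result of [16].

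For continuous variables, StoMADS [5] has almost sure stationarity guarantees. On smooth unconstrained problems, stochastic direct search needs $O(\varepsilon^{-2})$ iterations [10], with order $\Delta^{-4}$ responses per iteration at step size $\Delta$. At $\Delta\approx\varepsilon$ this amounts to order $\varepsilon^{-6}$. Total sample bounds for adaptive methods are studied in [12], and smaller per-iteration samples in [9, 15].

Without noise, a warm start speeds up descent, as shown by Aldous [2] on graphs and by Vavasis [18] in fixed dimension. Later work in fixed dimension includes [7, 11, 19]. Lower bounds for noiseless local search appear in [1, 2, 6], and noisy optimization on graphs is considered in [14]. We know of no published sample complexity bound for the MVP optimality conditions.

We modify MGPS-RS and strengthen the theorem of [16] in three ways. Let
$$W(\varepsilon)=\varepsilon^{-6}\min\left\{1,\ (m\varepsilon^{12})^{2/(n+12)}\right\}.\tag{1}$$

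1. Suppose that $f$ is continuously differentiable, the neighbor sets are continuous, and the responses are normal or have a known variance bound. Then almost surely every limit point satisfies the conditions of [16]. Neither uniqueness of the best candidate nor rationality of the constraints is needed.
2. Suppose also that the gradient and neighbor sets are Lipschitz, and that the variances and number of neighbors are bounded. Then $O(W(\varepsilon)\ln^3(1/\varepsilon))$ responses suffice to meet these conditions within $\varepsilon$.
3. On that class, every algorithm needs $\Omega(W(\varepsilon)/\ln^{3+n/2}(1/\varepsilon))$ responses in the worst case.

For fixed $m$, the optimal exponent of $1/\varepsilon$ is therefore
$$\frac{6(n+8)}{n+12}.$$
It equals $54/13$ for $n=1$, $9/2$ for $n=4$ and $5$ for $n=12$, and it is always less than $6$.

As in [16], the intended problems have few continuous variables, and our constants grow exponentially with $n$. The lower bound is a worst case over neighbor functions, so a particular neighbor function may be easier.

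Section 2 gives definitions, and Section 3 presents the algorithm. Section 4 proves convergence and the rate. Section 5 treats termination and the lower bound, and Section 6 concludes.

## 2 Background

### 2.1 Mixed Variables

Let $\operatorname{dist}(x,y)=\|x^c-y^c\|_\infty$ if $x^d=y^d$, and $\operatorname{dist}(x,y)=\infty$ otherwise. Convergence in $\Theta$ refers to this distance, and $\|\cdot\|$ is the Euclidean norm. Each $x$ has a finite set of neighbors $\mathcal N(x)\subseteq\Theta$ that contains $x$.

Let $\nabla f$ be the gradient in the continuous variables and $\Pi$ the Euclidean projection onto $\Theta^c$. Define
$$\chi(y)=\|y^c-\Pi(y^c-\nabla f(y))\|.$$
Then $\chi(y)=0$ if and only if $(w^c-y^c)^T\nabla f(y)\ge0$ for all $w^c\in\Theta^c$.

**Definition 2.1** *A point $x\in\Theta$ is $\varepsilon$-stationary if*

1. *$\chi(x)\le\varepsilon$;*
2. *$f(x)\le f(y)+\varepsilon^2$ for all $y\in\mathcal N(x)$;*
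3. *$\chi(y)\le\varepsilon$ for all $y\in\mathcal N(x)$ with $f(y)\le f(x)$.*

For $\varepsilon=0$ these are exactly the first-order necessary conditions of [16, Definition 2.2]. The tolerance $\varepsilon^2$ is the order of decrease available from a continuous step when $\chi\approx\varepsilon$.

### 2.2 Pattern Search

Let $\Delta_l=2^{-l}$. A *cell of level $l$* is a nonempty set $(I\cap\Theta^c)\times\{e\}$, where $e\in\Theta^d$ and $I\subseteq[0,1]^n$ is a closed dyadic cube of side $\Delta_l$. There are at most $m2^{nl}$ such cells. At most $(2c+2)^n$ of them lie within distance $c\Delta_l$ of a given point.

If $\Theta^c$ is defined by $p$ inequalities, each cell $Q$ is the convex hull of its at most $\binom{2n+p}{n}$ vertices. We denote the least value of $f$ at these vertices by $\varphi(Q)$.

The *poll set* at iteration $k$ is
$$P_k(x)=\bigcup_{y\in\mathcal N(x)}\ \bigcup_{l=0}^k\ \{\text{vertices of level-}l\text{ cells }Q\text{ with }\operatorname{dist}(y,Q)\le\Delta_l\}.\tag{2}$$
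Cell vertices take the place of the tangent cone generators in [16], and polling at all levels around each neighbor takes the place of the extended poll. The *mesh* $M_k$ consists of the starting point and all vertices of cells of level at most $k$.

### 2.3 Ranking and Selection

Procedure $\mathrm{EST}(x,\delta,\beta)$ estimates $f(x)$ from new responses, with accuracy $\delta\in(0,1]$ and significance level $\beta\in(0,1/2]$. We use one of two standard constructions.

**(a) Normal responses with unknown variance.** In the manner of Stein [17], compute the sample variance $S^2$ of $1+\lceil11\ln(4/\beta)\rceil$ responses. Return the mean of $\max\{1,\lceil4S^2\delta^{-2}\ln(4/\beta)\rceil\}$ further responses.

**(b) Variance at most a known $\bar\sigma^2>0$.** Return a median of $\lceil8\ln(1/\beta)\rceil$ sample means, each based on $\lceil4\bar\sigma^2\delta^{-2}\rceil$ responses [13].

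Procedure $\mathrm{RS}(X,U,\delta)$ compares an incumbent $X$ with a finite set $U$. It calls EST once, with accuracy $\delta$, at each point of $U\cup\{X\}$. It returns the point with the least estimate if that estimate is at least $3\delta$ below the estimate at $X$. Otherwise it returns $X$.

If all the estimates are within $\delta$ of the true values, the returned point $X'$ satisfies
$$X'=X\ \text{ or }\ f(X')\le f(X)-\delta,\qquad\text{and}\qquad f(X')\le\min_U f+5\delta.\tag{3}$$
No separation between the candidates is required.

## 3 The Two-Level MGPS-RS Algorithm

Define
$$j(\varepsilon)=\frac{12\log_2(1/\varepsilon)-\log_2m}{n+12},\qquad\text{so that}\qquad W(\varepsilon)=\varepsilon^{-6}\,4^{-\max\{j(\varepsilon),0\}}.\tag{4}$$

Iteration $k$ makes its selections at the fine accuracy $\delta_k=\Delta_k^2$. Let $j=\lfloor j(\Delta_k)\rfloor$, which is less than $k$. If $j\ge0$, the iteration also explores the cells of level $j$, called *coarse cells*, at the cheaper accuracy $\eta=\Delta_j^2$. Let $V$ be the number of coarse cells.

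To *score* a coarse cell $Q$, call EST with accuracy $\eta$ at each of its vertices. The score $s(Q)$ is the least estimate, and $v(Q)$ is a vertex attaining it. A cell is scored at most once per iteration.

A coarse cell is a *successor* of $Q$ if it contains a point of $P_k(x)$ for some $x\in Q\cap M_k$. Finding successors requires no simulation. To *expand* $Q$ is to score all its successors.

> **Initialization.** Choose $X_0\in\Theta$ and $\alpha\in(0,1/2]$.
>
> **Iteration $k=1,2,\dots$** Set $X=X_{k-1}$ and discard all scores. The $r$th call to EST in this iteration uses $\beta=\alpha/(4k^2r^2)$. If $j<0$, Steps 1 and 2 are always skipped.
>
> 1. **SAMPLE.** Draw $\lceil\sqrt V\rceil$ coarse cells independently and uniformly, and score them. Let $t$ be the least of these scores. Call a scored cell *low* if its score is less than $t-2\eta$.
> 2. **SEARCH.** Choose a coarse cell containing $X$, and score it if it is unscored. While some low cell is unexpanded, expand it. Let $Q^*$ have the least score so far, and set $X=\mathrm{RS}(X,\{v(Q^*)\},\delta_k)$.
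> 3. **POLL.** Let $X'=\mathrm{RS}(X,P_k(X),\delta_k)$. If $X'\ne X$, set $X=X'$ and return to Step 2. Otherwise set $X_k=X$ and end the iteration.

*Figure 1: The two-level MGPS-RS algorithm.*

Step 1 is the random warm start of Aldous [2], applied to a coarse grid as in Vavasis [18]. It ensures that few cells are low. Once polling has lowered $f$ by a multiple of $\eta$, Step 2 explores every cell that further descent could reach. After that, only another $O(\eta)$ of decrease remains for the expensive fine comparisons. The level $j$ balances the coarse and fine costs.

## 4 Proof of Convergence

Convergence is proved under the following assumptions.

**A1:** $\Theta^c\subseteq[0,1]^n$ is a nonempty polytope defined by $p$ inequalities, and $|\Theta^d|=m<\infty$.

**A2:** For each discrete setting, $f$ is continuously differentiable in $x^c$.

**A3:** If $x_k\to x$, every $y\in\mathcal N(x)$ is the limit of some sequence $y_k\in\mathcal N(x_k)$.

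**A4:** Given the past, each response at $x$ is a new draw from a fixed distribution with mean $f(x)$ and finite variance $\sigma^2(x)$. Case (a) or case (b) of Section 2.3 applies.

The rate requires two more.

**A5:** For some $L\ge1$, $|f|\le L$ and $\nabla f$ is $L$-Lipschitz in $x^c$. Moreover, $\sigma^2(x)\le\bar\sigma^2$ for all $x$.

**A6:** $|\mathcal N(x)|\le\nu$ for all $x$. If $x$ and $x'$ have the same discrete part and $y\in\mathcal N(x)$, then some $y'\in\mathcal N(x')$ satisfies $\operatorname{dist}(y,y')\le\Lambda\operatorname{dist}(x,x')$.

Assumption A1 bounds the feasible set, whereas [16] bounds the iterates. Any bounded polytope can be scaled into the unit cube. Assumptions A2, A3 and case (a) of A4 are also made in [16].

The algorithm does not use $L$ or $\Lambda$, and in case (a) it does not use $\bar\sigma$. Below, $C$ denotes constants that depend only on $n,p,L,\bar\sigma,\nu,\Lambda$. In particular, they do not depend on $m$.

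### 4.1 Controlling Incorrect Selections

**Lemma 4.1** *Assume A4. Let $\sigma^2$ denote $\sigma^2(x)$ in case (a) and $\bar\sigma^2$ in case (b). Given the past, with probability at least $1-\beta$, $\mathrm{EST}(x,\delta,\beta)$ errs by at most $\delta$ and uses at most $c_0(1+\sigma^2)\delta^{-2}\ln(1/\beta)$ responses, where $c_0$ is an absolute constant.*

**Proof.** In case (a), we may assume $\sigma>0$. Let $g=\lceil11\ln(4/\beta)\rceil$. The chi-square Chernoff bounds give
$$P(S^2>2\sigma^2)\le(2/e)^{g/2},\qquad P(S^2<\sigma^2/2)\le(\sqrt e/2)^{g/2}.$$
Both are at most $e^{-g/11}\le\beta/4$. When $\sigma^2/2\le S^2\le2\sigma^2$, the sample size bound holds, and the second-stage mean errs by more than $\delta$ with probability at most $2e^{-\ln(4/\beta)}=\beta/2$.

In case (b), Chebyshev's inequality shows that each mean errs by more than $\delta$ with probability at most $1/4$. By Hoeffding's inequality, at least half of them do so with probability at most $\beta$. ∎

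A call to EST is *correct* if it has both properties in Lemma 4.1. Iteration $k$ is *clean* if

- all its calls are correct, and
- when $j\ge0$, at most $\sqrt V\ln(8k^2/\alpha)$ coarse cells have a value of $\varphi$ smaller than that of every cell drawn in Step 1.

**Lemma 4.2** *Assume A1, A2 and A4. Almost surely, every iteration terminates and all but finitely many iterations are clean. With probability at least $1-\alpha$, all are clean.*

**Proof.** The significance levels in iteration $k$ sum to at most $\pi^2\alpha/(24k^2)$. By the Borel–Cantelli lemma, almost surely only finitely many of its calls are incorrect. From then on, (3) shows that $f(X)$ never increases and falls by at least $\delta_k$ at each successful poll. Since $f$ is bounded and each step is finite, the iteration terminates.

Let $q=\lceil\sqrt V\ln(8k^2/\alpha)\rceil$. If $q>V$, the second requirement for cleanness is automatic. Otherwise, it holds whenever Step 1 draws one of the $q$ cells with the smallest $\varphi$, ties being broken arbitrarily. All of these cells are missed with probability at most $(1-q/V)^{\sqrt V}\le\alpha/(8k^2)$.

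Thus iteration $k$ fails to be clean with probability at most $(\pi^2/24+1/8)\alpha/k^2$. These numbers sum to less than $\alpha$. The union bound and the Borel–Cantelli lemma finish the proof. ∎

### 4.2 Sample Size Behavior

Assumptions A1–A6 hold throughout this subsection. The first lemma says that vertices approximate the minimum over a cell to second order, even at the boundary. Nets are used in a similar way in [7, 11].

**Lemma 4.3** *If $w$ lies in a cell $Q$ of level $l$, then $\varphi(Q)\le f(w)+Ln\Delta_l^2/2$.*

**Proof.** Each vertex $v$ satisfies $f(v)\le f(w)+(v^c-w^c)^T\nabla f(w)+Ln\Delta_l^2/2$. Write $w^c$ as a convex combination of the vertices, and average these inequalities with the same weights. The linear terms cancel. ∎

**Lemma 4.4** *In iteration $k$, each poll set has at most $Ck$ points, and each coarse cell has at most $Ck$ successors.*

**Proof.** The first claim follows from (2) and the counts in Section 2.2.

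For the second, fix a point $x'$ in the coarse cell $Q$. Let $x\in Q$, and let $v\in P_k(x)$ arise from $y\in\mathcal N(x)$ at level $l$. By A6, some $y'\in\mathcal N(x')$ is within $\Lambda\Delta_j$ of $y$.

If $l\ge j$, then $\operatorname{dist}(v,y')\le(2+\Lambda)\Delta_j$. At most $C$ coarse cells are that close to $\mathcal N(x')$.

If $l<j$, then $v$ is a vertex of a level-$l$ cell within $(1+\Lambda)\Delta_l$ of $\mathcal N(x')$. For each $l$ there are at most $C$ such vertices, and each lies in at most $2^n$ coarse cells. ∎

The next lemma is the reason for the SEARCH step.

**Lemma 4.5** *A clean iteration $k$ with $j\ge0$ performs at most $C\eta/\delta_k$ polls.*

**Proof.** Let $B=1+Ln/2$. Correctness of the calls and Lemma 4.3 give, for each scored cell $Q$,
$$f(v(Q))\le s(Q)+\eta,\qquad s(Q)\le f(w)+B\eta\quad\text{for all }w\in Q.\tag{5}$$

At the start of any poll, $X$ lies in a scored cell and every low cell has been expanded. Since $\delta_k\le\eta$, (3) and (5) also give
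$$f(X)\le s^*+6\eta,\tag{6}$$
where $s^*\le t$ is the least score so far. The value $f(X)$ never increases, and every poll but the last lowers it by at least $\delta_k$.

Put $t_0=t-(2+B)\eta$. By (6), at most $(8+B)\eta/\delta_k+1$ polls start with $f(X)\ge t_0$.

Consider the first poll that starts with $f(X)<t_0$, if there is one. Let $\mathcal E$ be the set of cells scored by then. We claim that from this time on, $X$ stays in cells of $\mathcal E$ and no new cell is scored.

Suppose that a poll starts at $X\in Q\in\mathcal E$ with $f(X)<t_0$. By (5), $s(Q)<t-2\eta$, so $Q$ is low and has been expanded. Since $X\in M_k$, every coarse cell that contains a point of $P_k(X)$ belongs to $\mathcal E$. The next SEARCH step therefore scores nothing new, and it either keeps the incumbent or moves to a vertex of a cell in $\mathcal E$. The claim follows by induction.

Hence $s^*$ no longer changes. By (5) and (6), each remaining poll starts with $f(X)\in[s^*-B\eta,\ s^*+6\eta]$. There are at most $(6+B)\eta/\delta_k+1$ such polls. ∎

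**Lemma 4.6** *Let $\lambda_k=k+\ln(1/\alpha)$. A clean iteration $k$ uses at most $C\lambda_k^3W(\Delta_k)$ responses.*

**Proof.** Suppose that $j\ge0$. If $Q$ is low and $Q'$ was drawn in Step 1, then
$$\varphi(Q)\le s(Q)+\eta<t-\eta\le s(Q')-\eta\le\varphi(Q').$$
By cleanness, there are at most $C\lambda_k\sqrt V$ low cells.

Every scored cell was drawn in Step 1, is a successor of a low cell, or was chosen at the start of a SEARCH step. By Lemmas 4.4 and 4.5, the iteration makes

- at most $C(k\lambda_k\sqrt V+\eta/\delta_k)$ calls with accuracy $\eta$, and
- at most $Ck\eta/\delta_k$ calls with accuracy $\delta_k$.

Write $j^*=j(\Delta_k)$, so that $j^*-1<j\le j^*$. By (4),
$$\sqrt V\,\eta^{-2}\le\sqrt m\,2^{(n+8)j^*/2}=2^{6k-2j^*}=W(\Delta_k),\qquad \eta\,\delta_k^{-3}\le4W(\Delta_k).$$
In particular, there are at most $C\lambda_k^22^{6k}$ calls, so each call has $\ln(1/\beta)\le C\lambda_k$. Multiplying the numbers of calls by the costs in Lemma 4.1 gives the result.

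If $j<0$, then $W(\Delta_k)=\delta_k^{-3}$. There are at most $2L/\delta_k+1$ polls, and hence at most $Ck/\delta_k$ calls. Each uses at most $C\lambda_k\delta_k^{-2}$ responses. ∎

### 4.3 Main Results

By (3), the last poll of a clean iteration gives
$$f(X_k)\le f(v)+5\delta_k\qquad\text{for all }v\in P_k(X_k).\tag{7}$$
We draw a limiting and a quantitative conclusion from this.

**Lemma 4.7** *Assume A1–A3. If (7) holds for all large $k$, then every limit point of $\{X_k\}$ is $0$-stationary.*

**Proof.** Let $X_k\to\hat x$ along a subsequence, and let $\hat y\in\mathcal N(\hat x)$. By A3, there are $y_k\in\mathcal N(X_k)$ with $y_k\to\hat y$ along that subsequence.

Let $Q$ be a cell of level $l$ with $\operatorname{dist}(\hat y,Q)<\Delta_l$. Its vertices belong to $P_k(X_k)$ for all large $k$ in the subsequence. Passing to the limit in (7) gives
$$f(\hat x)\le\varphi(Q).\tag{8}$$
Taking cells that contain $\hat y$ and letting $l\to\infty$ proves condition 2.

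Now suppose that $f(\hat y)\le f(\hat x)$, and let $w^c\in\Theta^c$. The point $(\hat y^c+\tfrac12\Delta_l(w^c-\hat y^c),\ \hat y^d)$ lies in a level-$l$ cell to which (8) applies. Write it as a convex combination, with weights $\mu_v$, of the vertices of that cell. These vertices are within distance $2\Delta_l$ of $\hat y$, so
$$0\le\sum_v\mu_v\big(f(v)-f(\hat y)\big)=\tfrac12\Delta_l(w^c-\hat y^c)^T\nabla f(\hat y)+o(\Delta_l).$$
Dividing by $\Delta_l$ and letting $l\to\infty$ shows that $\chi(\hat y)=0$. This is condition 3, and the choice $\hat y=\hat x$ gives condition 1. ∎

**Lemma 4.8** *Assume A1, A2 and A5. Let $L'=(n+1)L$ and $C_0=2\sqrt{L'(L'+5)}$. If (7) holds, then*
$$f(X_k)-f(y)+\frac{\chi(y)^2}{4L'}\le(L'+5)\Delta_k^2\qquad\text{for all }y\in\mathcal N(X_k).$$
*In particular, $X_k$ is $C_0\Delta_k$-stationary.*

**Proof.** Write $\chi=\chi(y)$, and note that $\chi\le\sqrt n\le L'$. By (7), it suffices to find a cell $Q$ whose vertices lie in $P_k(X_k)$ and which satisfies
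$$\varphi(Q)\le f(y)-\chi^2/(4L')+L'\Delta_k^2.$$

If $\chi<L'\Delta_k$, Lemma 4.3 shows that any level-$k$ cell containing $y$ will do.

Otherwise, choose $l\in\{0,\dots,k\}$ with $\chi/(2L')<\Delta_l\le\chi/L'$. The projection $z=\Pi(y^c-\nabla f(y))$ satisfies $(z-y^c)^T\nabla f(y)\le-\chi^2$. The point $w=(y^c+(\Delta_l/\chi)(z-y^c),\ y^d)$ is feasible, and $\|w^c-y^c\|=\Delta_l$. Hence $f(w)\le f(y)-\Delta_l\chi+L\Delta_l^2/2$.

A level-$l$ cell $Q$ containing $w$ has its vertices in $P_k(X_k)$. By Lemma 4.3,
$$\varphi(Q)\le f(y)-\Delta_l\chi+L'\Delta_l^2/2\le f(y)-\Delta_l\chi/2\le f(y)-\chi^2/(4L').\qquad∎$$

Let $T_k$ be the total number of responses used in iterations $1,\dots,k$.

**Theorem 4.9**

1. *Under A1–A4, almost surely $\{f(X_k)\}$ converges, $\{X_k\}$ has limit points, and every limit point satisfies the first-order necessary conditions.*
2. *Under A1–A6, with probability at least $1-\alpha$, the following holds for all $k\ge1$:*
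$$X_k\text{ is }C_02^{-k}\text{-stationary}\qquad\text{and}\qquad T_k\le C\big(k+\ln(1/\alpha)\big)^3\,W(2^{-k}).$$
*With probability one, it holds for all sufficiently large $k$.*

**Proof.** By Lemma 4.2, almost surely all late iterations are clean. The bounded sequence $\{f(X_k)\}$ is then eventually nonincreasing. Compactness of $\Theta$ and Lemma 4.7 give the rest of part 1.

By (4), $W(\Delta_{k+1})\ge16W(\Delta_k)$. The bounds of Lemma 4.6 for the clean iterations up to $k$ therefore sum to at most $C\lambda_k^3W(\Delta_k)$. Together with Lemmas 4.2 and 4.8, this gives the first claim of part 2. The remaining iterations almost surely have finite total cost, which is absorbed for large $k$ by doubling $C$. ∎

## 5 Computational Limits

### 5.1 Termination and Sample Size

Given $\varepsilon\le1/2$, take $\alpha=1/3$ and stop after the first iteration with $C_02^{-k}\le\varepsilon$. Stop earlier if the budget of Theorem 4.9 for that $k$ is exhausted. Since $W(c\varepsilon)\le c^{-6}W(\varepsilon)$ for $0<c\le1$, this uses at most
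$$C\,W(\varepsilon)\ln^3(1/\varepsilon)\tag{9}$$
responses. Under A1–A6, it returns an $\varepsilon$-stationary point with probability at least $2/3$.

We now show that (9) is optimal up to logarithmic factors. An *algorithm* may choose its simulation points adaptively and at random. It knows $\Theta$, $\mathcal N$ and the error distribution, and it may return any point.

The proof hides a random path and resamples its tail, as in the relational adversary method of Aaronson [1]; see also [2, 6]. Noise calls for two additions. A bare path could be followed with coarse estimates, so we surround it with trees of decoys. We also need an adversary inequality that is valid for normal responses.

### 5.2 A Family of Hard Problems

**Neighbors.** Let $\Theta^c=[0,1]^n$ and $a=\lfloor\log_2m\rfloor$. Label $2^a$ of the discrete settings by the bit strings $e$ of length $a$. For bits $b$ and $c$, define
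$$S_b(x_1,\dots,x_n;\,e)=\left(\tfrac{c'+x_n}{2},x_1,\dots,x_{n-1};\ e'\right),\quad\text{where }be=e'c',$$
$$R_c(x_1,\dots,x_n;\,e)=\left(x_2,\dots,x_n,[2x_1-c];\ e''\right),\quad\text{where }ec=b'e''.$$
Here juxtaposition denotes concatenation, $b'$ and $c'$ are single bits, and $[\cdot]$ is projection onto $[0,1]$. These maps imitate the edges of a de Bruijn graph.

Given a baseline design $\bar x$, put
$$\mathcal N(x)=\{x,\ \bar x,\ S_0x,\ S_1x,\ R_0x,\ R_1x\}\tag{10}$$
for labeled settings, and $\mathcal N(x)=\{x,\bar x\}$ for the others. For a fixed discrete setting, each map has a fixed discrete image and is $2$-Lipschitz in both norms. Thus A3 and A6 hold with $\nu=6$ and $\Lambda=2$.

For a finite bit string $u$, padded on the right with zeros, let $z(u)$ be the point with discrete part $u_1\cdots u_a$ and coordinates
$$z_q(u)=\sum_{s\ge1}2^{-s}u_{a+(s-1)n+q},\qquad q=1,\dots,n.$$
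Substitution gives
$$z(bu)=S_bz(u),\qquad z(u)=R_cz(bu)\quad\text{with }c=(bu)_{a+1}.\tag{11}$$

**Parameters.** For the rest of this section, let $k=\log_2(1/\varepsilon)$ and $j_+=\max\{j(\varepsilon),0\}$. Set
$$G=4^{k-j_+}=\varepsilon^4W(\varepsilon),\qquad d=\lceil j_+\rceil,\qquad D=a+nd,$$
$$\kappa=\lfloor2\log_2G\rfloor-1,\qquad K=2^\kappa,\qquad J=\lfloor c_1G/k^{1+n/2}\rfloor,$$
$$\rho=2^{-d-1},\qquad H=\rho^2/16,\qquad h=66\varepsilon^2.$$

By (4), $\log_2m+nj_+\ge6\log_2G$ and $G\ge\varepsilon^{-2n/(n+12)}$. For $k\ge1$ it follows that
$$D\ge3\kappa,\quad K\ge G^2/4,\quad\kappa\le4k,\quad d+1\le3k,\quad \varepsilon^2G/256\le H\le\varepsilon^2G/64.\tag{12}$$
We can therefore choose $c_1>0$, and then $\varepsilon_n>0$, depending only on $n$, so that for all $\varepsilon\le\varepsilon_n$,
$$J\ge1,\qquad h(J+1)\kappa\le H,\qquad24J^2(d+1)^n\le K,\qquad K\ge4\cdot3^n.\tag{13}$$

The *window* of a string is its first $D$ bits. It encodes the discrete part of $z(u)$ and the integers $\lfloor2^dz_q(u)\rfloor$. Consequently:

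**(P)** For a given $x$, the strings $u$ with $\operatorname{dist}(x,z(u))<2^{-d}$ have at most $3^n$ different windows.

**The hidden tree.** Let $\omega=(\omega_0,\dots,\omega_J)$ consist of independent uniform bit strings. The string $\omega_0$ has length $D$, and the others have length $\kappa$. Put $r_i=\omega_{i-1}\cdots\omega_1\omega_0$.

For $1\le i\le J$, *block $i$* consists of all strings $wr_i$ with $1\le|w|\le\kappa$. The *nodes* of $\omega$ are $r_1$ and the strings in the blocks. There are at most $2JK$ nodes. They form a tree in which $bu$ is a child of $u$.

The *goal* is $r_{J+1}$. Let $\tau(u)$ be the tree distance from $u$ to the goal. Then $\tau(r_1)=J\kappa$, and for $u$ in block $i$,
$$\tau(u)=(J-i)\kappa+(\text{tree distance from }u\text{ to }r_{i+1}).\tag{14}$$
The last term lies in $[0,2\kappa]$. By (13), the *depth* $\gamma(u)=2H-h\tau(u)$ lies in $[H,2H]$.

Call $\omega$ *good* if

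- **(G1)** distinct nodes $u,u'$ satisfy $\operatorname{dist}(z(u),z(u'))\ge2^{-d}$, and
- **(G2)** no two of $r_1,\dots,r_J$ have the same first $\kappa$ bits.

**Lemma 5.1** *The probability that $\omega$ is good is at least $7/8$.*

**Proof.** Condition (G2) fails with probability at most $J^2/K$.

Two distinct nodes of equal length differ only in their first $\kappa$ bits. Either their points have different discrete parts, or some coordinate differs by a nonzero multiple of $2^{-d}$. Such pairs satisfy (G1).

If a pair violates (G1), then the discrete parts agree and the encoded integers in each coordinate are equal or consecutive. The bitwise sum modulo 2 of two such integers has the form $0\cdots01\cdots1$. The bitwise sum of the two windows is therefore one of $(d+1)^n$ fixed patterns.

Consider $u=wr_i$ and $u'=w'r_{i'}$ with $|u'|>|u|$, allowing $w$ to be empty for the node $r_1$. Fix $i,i',|w|,|w'|$, and draw $w$ and $w'$ independently and uniformly. Each of $u$ and $u'$ then consists of independent uniform bits. The two strings share a random bit only at equal positions counted from the right.

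Examine the equations $u'_q\oplus u_q=\xi_q$ for a fixed pattern $\xi$, in the order $q=D,\dots,1$. Counted from the right, the position of $u'_q$ exceeds that of $u_q$ and of every bit examined earlier. So $u'_q$ is independent of those bits, and all $D$ equations hold with probability $2^{-D}$.

Summing over all pairs, the expected number that violate (G1) is at most
$$2J^2K^2(d+1)^n2^{-D}\le2J^2(d+1)^n/K.$$
By (13), the total failure probability is at most $1/8$. ∎

**The objective.** The *well* of a node $u$ is the set of $x\in\Theta$ with $x^d=z(u)^d$ and $\|x^c-z(u)^c\|<\rho$. For good $\omega$ the wells are disjoint. Define
$$f_\omega(x)=-\gamma(u)\left(1-\|x^c-z(u)^c\|^2/\rho^2\right)^2$$
in the well of $u$, and $f_\omega=0$ outside all wells. Take $\bar x=z(\omega_0)$.

The gradient of $f_\omega$ is continuous. Inside a well, its Hessian has norm at most $8\gamma(u)/\rho^2\le1$. Also $|f_\omega|\le2H\le1$. Thus $f_\omega$ meets the requirements of A2 and A5 with $L=1$.

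**Lemma 5.2** *Let $\omega$ be good. Every point that satisfies conditions 1 and 2 of Definition 2.1 for $f_\omega$ lies in the well of the goal.*

**Proof.** Let $x$ be such a point. Since $\bar x\in\mathcal N(x)$, we have $f_\omega(x)\le-H+\varepsilon^2\le-H/2$. So $x$ lies in the well of some node $u$. Writing $z=z(u)^c$, we also have $1-\|x^c-z\|^2/\rho^2\ge1/2$.

It follows that $\nabla f_\omega(x)=\mu(x^c-z)$ with
$$\mu=4\gamma(u)\rho^{-2}\left(1-\|x^c-z\|^2/\rho^2\right)\in[1/8,\,1/2].$$
The point $x^c-\nabla f_\omega(x)$ lies between $x^c$ and $z$, so it is feasible. Hence $\chi(x)=\mu\|x^c-z\|$, and condition 1 gives $\|x^c-z\|\le8\varepsilon$.

Suppose that $u$ is not the goal, and let $u'$ be the next node on the path to the goal. Then $\gamma(u')=\gamma(u)+h$. By (11), some $y\in\mathcal N(x)$ has the discrete part of $z(u')$ and satisfies $\|y^c-z(u')^c\|\le16\varepsilon$. Since $(1-s)_+^2\ge1-2s$ for $s\ge0$,
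$$f_\omega(y)\le-\gamma(u')+4H(16\varepsilon)^2/\rho^2=-\gamma(u)-2\varepsilon^2\le f_\omega(x)-2\varepsilon^2.$$
This contradicts condition 2. ∎

### 5.3 The Lower Bound

From now on, each response is the objective value plus an independent standard normal error. For an algorithm that simulates at the points $q_1,\dots,q_T$, define
$$\mathcal D(f,g)=E_f\sum_{t=1}^T\big(f(q_t)-g(q_t)\big)_+^2,$$
where $E_f$ refers to a run with objective $f$. This quantity counts only points at which the alternative $g$ is lower than the true objective.

**Lemma 5.3** *Suppose that the algorithm's output lies in some set with probability at least $2/3$ under $f$ and at most $1/3$ under $g$. Then $\mathcal D(f,g)+\mathcal D(g,f)\ge1/5$.*

**Proof.** Choose the objective $\theta$ uniformly from $\{f,g\}$. Let $\mathcal I$ be the mutual information between $\theta$ and the run, including the algorithm's random seed. The output identifies $\theta$ with error probability at most $1/3$. Fano's inequality [8] therefore gives
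$$\mathcal I\ge\ln2-\tfrac13\ln3-\tfrac23\ln\tfrac32>\tfrac1{20}.$$

Let $\pi_t$ be the posterior probability of $f$ before response $t$, and let $a_t=f(q_t)-g(q_t)$. Given the past, response $t$ has variance $1+\pi_t(1-\pi_t)a_t^2$. The normal distribution maximizes entropy for a given variance, so the conditional information in this response is at most
$$\tfrac12\ln\big(1+\pi_t(1-\pi_t)a_t^2\big)\le\tfrac12\pi_t(a_t)_+^2+\tfrac12(1-\pi_t)(-a_t)_+^2.$$

For any nonnegative function $Z$ of the past, $E[\pi_tZ]=\frac12E_fZ$ and $E[(1-\pi_t)Z]=\frac12E_gZ$. The chain rule now gives $\mathcal I\le\frac14\big(\mathcal D(f,g)+\mathcal D(g,f)\big)$. ∎

For $1\le i\le J$, let $\omega^{(i)}$ be obtained from $\omega$ by replacing $\omega_i,\dots,\omega_J$ with independent copies $\omega'_i,\dots,\omega'_J$.

**Lemma 5.4** *There is a constant $C_n$, depending only on $n$, such that for every good $\omega$ and every $x\in\Theta$,*
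$$\sum_{i=1}^JE\left[\mathbf 1\{\omega^{(i)}\text{ good}\}\,\big(f_\omega(x)-f_{\omega^{(i)}}(x)\big)_+^2\ \Big|\ \omega\right]\le C_nk^2\varepsilon^4.$$

**Proof.** Since $f_\omega\le0$, the squared term vanishes unless $x$ lies in the well of a node $u$ of $\omega^{(i)}$. It never exceeds $4H^2$. By (P), the window of $u$ belongs to a set of at most $3^n$ windows determined by $x$. There are four cases.

*Case 1: $u=r_1$, or $u$ lies in a block before block $i$.* Then $u$ is also a node of $\omega$, with the same depth by (14). The term is zero.

*Case 2: $u$ lies in block $i$.* Then $u$ also lies in block $i$ of $\omega$, and its two depths differ by at most $2\kappa h$. The point $x$ lies in at most one well of $\omega$, so this case arises for at most one $i$. It contributes at most $4\kappa^2h^2$.

*Case 3: $u$ lies in block $i+1$.* Then $u=w\omega'_ir_i$. Fix $|w|$ and the window, which can be done in at most $3^n\kappa$ ways. Since $D\ge3\kappa$, these determine $\omega'_i$ and the first $\kappa$ bits of $r_i$. By (G2), at most one $i$ is consistent with them. For that $i$, the string $\omega'_i$ matches with probability $1/K$. This case contributes at most $4H^2\cdot3^n\kappa/K$.

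*Case 4: $u$ lies in a block $i'\ge i+2$.* Then $u$ begins with $w\omega'_{i'-1}\omega'_{i'-2}$. For fixed $i$, $i'$, $|w|$ and window, the two resampled strings match with probability $K^{-2}$. Since $J^2\le K$, this case also contributes at most $4H^2\cdot3^n\kappa/K$.

By (12), $\kappa\le4k$ and $H^2/K\le\varepsilon^4$. Adding the contributions proves the lemma. ∎

**Theorem 5.5** *For each $n\ge1$ there are $c_n,\varepsilon_n>0$ such that the following holds for all $m\ge1$ and $0<\varepsilon\le\varepsilon_n$. Let $\Theta^c=[0,1]^n$, let the neighbors be given by (10), and let the errors be standard normal.*

*Suppose that an algorithm is told $\bar x$ and uses at most $T$ responses. Suppose that, for every $\bar x$ and every $f$ satisfying A2 and A5 with $L=1$, it returns a point satisfying conditions 1 and 2 of Definition 2.1 with probability at least $2/3$. Then*
$$T\ge\frac{c_n\,W(\varepsilon)}{\ln^{3+n/2}(1/\varepsilon)}.$$

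**Proof.** We may assume that the algorithm uses exactly $T$ responses. Let $\mathcal A_i$ be the event that $\omega$ and $\omega^{(i)}$ are both good and their goal wells are disjoint.

The goal of $\omega^{(i)}$ begins with $\omega'_J$, which is independent of $\omega$. By (P), the two goal wells meet with probability at most $3^n/K\le1/4$. Lemma 5.1 then gives $P(\mathcal A_i)\ge1/2$.

The two problems share $\omega_0$, so they have the same baseline and neighbor function. On $\mathcal A_i$, Lemmas 5.2 and 5.3 give
$$\mathcal D(f_\omega,f_{\omega^{(i)}})+\mathcal D(f_{\omega^{(i)}},f_\omega)\ge1/5.$$
The pair $(\omega,\omega^{(i)})$ is exchangeable, and $\mathcal A_i$ is symmetric in the pair. Therefore
$$E\big[\mathbf 1_{\mathcal A_i}\,\mathcal D(f_\omega,f_{\omega^{(i)}})\big]\ge1/20.$$

Sum this over $i$. Given $\omega$, the run on $f_\omega$ is independent of the resampled strings, so Lemma 5.4 applies at each of its $T$ simulation points. This yields
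$$J/20\le T\,C_nk^2\varepsilon^4.$$
Since $J\ge c_1G/(2k^{1+n/2})$ and $G=\varepsilon^4W(\varepsilon)$, the theorem follows. ∎

Together, (9) and Theorem 5.5 show that the minimax sample size is $W(\varepsilon)$ up to logarithmic factors, uniformly in $m$. This holds for the class A1–A6 with any fixed $n\ge1$, $p\ge2n$, $L\ge1$, $\bar\sigma\ge1$, $\nu\ge6$ and $\Lambda\ge2$.

## 6 Conclusion

Under A1–A4, every limit point of the two-level algorithm almost surely satisfies the optimality conditions of [16]. Under A1–A6, the algorithm reaches them at a rate that is optimal, up to logarithmic factors, in both the tolerance and the number of discrete settings. The sample size grows like $m^{2/(n+12)}$ until $m$ is about $\varepsilon^{-12}$. Beyond that point polling alone is nearly optimal.

The analysis counts responses rather than arithmetic operations, and it makes no claim about practical performance. It does not determine the exact logarithmic factors, the best dependence of the constants on $n$ and $\nu$, or the optimal rate when neighbors leave the continuous variables unchanged.
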